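\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact sample complexity of learning\\ the optimal Tikhonov regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

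\begin{document}
\maketitle

\begin{abstract}
The best quadratic regularizer for a linear inverse problem is determined by the
mean and covariance of the signal, so it can be learned from $m$ training signals.
The available dimension-free guarantees for this problem decay like $m^{-1/2}$,
have noise-dependent constants, and come without lower bounds. We determine the
cost of learning exactly. For Gaussian signals with at most $k\ge2$ degrees of
freedom, every ill-posed forward operator of rank at least $k$, and every noise
level, the minimax ratio of the learned error to the optimal error equals
$\frac{(m+1)(m-2)}{m(m-k-2)}$ once $m\ge5k+162$. The sample mean and covariance
attain it. Hence a small relative excess error $\epsilon$ takes
$(k+1)(1+1/\epsilon)$ signals, up to an additive two. We also prove a local lower
bound around every Gaussian law, which gives sharp rates and constants in the small
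noise limit, and we extend the $1/m$ rate to signals with bounded kurtosis.
\end{abstract}

\noindent\textbf{Keywords}: learned regularization, ill-posed inverse problem,
sample complexity, minimax risk, small noise

\section{Introduction}

Consider the recovery of a random signal $x$ from the measurement
\begin{equation}\label{eq:model}
 y=Ax+\sigma\dot W ,
\end{equation}
where $A:\X\to\Y$ is a known bounded linear operator between real separable Hilbert
spaces, $\dot W$ is a Gaussian white noise independent of $x$, and $\sigma>0$.
Generalized Tikhonov regularization returns
\begin{equation}\label{eq:tikhonov}
 \argmin_{x'}\ \|Ax'-y\|^2+\sigma^2\|Q^{-1/2}(x'-x_0)\|^2
\end{equation}
for a center $x_0$ and a positive operator $Q$. The mean squared error is smallest
when $x_0$ and $Q$ are the mean $\mu$ and the covariance $\Sigma$ of the signal.
These are unknown, and one learns them from training signals $x_1,\dots,x_m$.

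Alberti, De Vito, Lassas, Ratti and Santacesaria \cite{ADLRS} formulated this
learning problem in infinite dimensions. For sub-Gaussian signals, they bounded the
excess error of the empirical mean and covariance by a multiple of $m^{-1/2}$, and
they also analyzed training on pairs $(x_j,y_j)$.

However, the sample complexity of the problem has, to our knowledge, remained open.
No matching lower bound is available, and the constants in the upper bounds depend
on the noise. The second point matters most when $\sigma$ is small. The optimal
error then tends to zero, and a useful bound on the excess error must shrink with it.

We show that two quantities govern the problem: the degrees of freedom
$\cN=\tr[A\Sigma A^*(A\Sigma A^*+\sigma^2I)^{-1}]$, and the squared bias $B$ of the
optimal estimator, which is at most its error $R_*$. The paper makes three
contributions.
\begin{itemize}[leftmargin=6mm]
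\item We find the \emph{exact minimax error ratio}. Over Gaussian signals with
$\cN\le k$, for an integer $k\ge2$ and $m\ge 5k+162$, the smallest multiple of
$R_*$ that any learning rule can guarantee is
\begin{equation}\label{eq:Lambda}
 \Lambda(m,k)=\frac{(m+1)(m-2)}{m(m-k-2)}=1+\frac{k+1-2/m}{m-k-2}.
\end{equation}
The value is the same for all $\sigma$ and all ill-posed $A$ of rank at least $k$.
It is attained by a regularizer that depends on none of $A$, $\sigma$ and $k$; see
Theorems \ref{thm:upper} and \ref{thm:exact}.
\item We find the \emph{sharp excess error in the small noise limit}. Under
polynomial or exponential spectral decay it is $\cN B/m$, with leading constant one;
see Theorems \ref{thm:local} and \ref{thm:rates}. Thus the cost of learning is
proportional to the bias alone. For rough signals the coefficient $\cN B$ diverges
as $\sigma\to0$, and even the rate $m^{-1/2}$ can fail to hold uniformly in $\sigma$.
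\item We prove an upper bound of order $(\cN+1)B/m$ for \emph{non-Gaussian signals}
under a fourth moment condition; see Theorem \ref{thm:moments}. For the model
\eqref{eq:model}, this improves the rate in \cite{ADLRS} under a weaker tail
assumption.
\end{itemize}

\paragraph{Notations.} We write $N(\mu,\Sigma)$ for a Gaussian law, $\preceq$ for
the order of self-adjoint operators, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm,
and $\|\xi\|_{L^p}=(\E\|\xi\|^p)^{1/p}$. For real $\nu>0$, the variable $\chi^2_\nu$
is defined by $\E e^{-\theta\chi^2_\nu/2}=(1+\theta)^{-\nu/2}$. Its first two inverse
moments are $1/(\nu-2)$ for $\nu>2$ and $1/[(\nu-2)(\nu-4)]$ for $\nu>4$. The letters
$c,C$ denote positive absolute constants that may change between lines.

\paragraph{Related works.}
\emph{Learned regularization} is surveyed in \cite{NY}. Besides \cite{ADLRS},
statistical guarantees are known for learning the regularization parameter
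\cite{DFN,CDMRV} and sparsity-promoting penalties \cite{ADHLRS}. The closest result
on relative error is due to Holler \cite{Holler}. It treats least squares training
on pairs in finite dimensions, without knowledge of $A$, and needs a sample size
proportional to the number of measurements. That number is infinite in
\eqref{eq:model} when $\dim\Y=\infty$, whereas $\cN$ is always finite.

The learned estimator is also the mean update of the \emph{ensemble Kalman filter}.
Expansions of its sampling error in powers of $1/m$ appear in \cite{FB,SB}.
Al-Ghattas and Sanz-Alonso \cite{AS} prove dimension-free bounds in terms of the
effective rank of $\Sigma$, with constants that grow as the noise vanishes.

Finally, the estimator is a vector-valued \emph{ridge regression} of $x$ on $Ax$.
Bounds of order $\cN/m$ are familiar in that literature \cite{CDV,HKZ,MR}, as are
deterministic approximations of the risk \cite{CM}. Our proof for non-Gaussian
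signals adapts the standard argument. The number $\Lambda(m,k)$ is Stein's
prediction risk for least squares with $k$ Gaussian covariates and an intercept
\cite{Stein}, which is minimax in that model; see also \cite{Mourtada}. The main new
step here is that Stein's formula remains an upper bound, with no loss in the
constant, when the number of covariates is replaced by the degrees of freedom of an
infinite-dimensional problem.

\section{Learned Tikhonov regularization}

\subsection{The optimal regularizer}

Throughout, $\E\|x\|^2<\infty$, so that $\Sigma$ is trace class. Equation
\eqref{eq:model} is understood weakly, and $Ky$ is a random element of $\X$ for each
Hilbert--Schmidt $K:\Y\to\X$. For trace-class $Q$, the solution of
\eqref{eq:tikhonov} is understood as
\begin{equation}\label{eq:affine}
 \tilde x=x_0+K(y-Ax_0),\qquad K=QA^*(AQA^*+\sigma^2I)^{-1}.
\end{equation}
We use the operators
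\[
 S=\Sigma^{1/2},\quad \Gamma=A\Sigma A^*+\sigma^2I,\quad K_*=\Sigma A^*\Gamma^{-1},
 \quad H=\sigma^{-2}SA^*AS,\quad T=H(I+H)^{-1}.
\]
They satisfy $0\preceq T\preceq I$ and $K_*AS=ST$.

\begin{definition}[Optimal error, bias and degrees of freedom]
Let
\[
 \Sigma_*=S(I-T)S,\qquad \cB=S(I-T)^2S=(I-K_*A)\Sigma(I-K_*A)^* .
\]
The optimal error is $R_*=\tr\Sigma_*$, the squared bias is $B=\tr\cB\le R_*$, and
the number of degrees of freedom is $\cN=\tr T=\tr(A\Sigma A^*\Gamma^{-1})$.
\end{definition}

The following standard identity shows that $(x_0,Q)=(\mu,\Sigma)$ is optimal, with
error $R_*$.

\begin{lemma}[Error decomposition]\label{lem:risk}
Let $\tilde x=x_0+K(y-Ax_0)$, with $K$ Hilbert--Schmidt. For $w\in\X$,
\[
 \E\ip{\tilde x-x,w}^2=F(K,w)+\ip{(I-KA)(x_0-\mu),w}^2,
\]
where
\begin{equation}\label{eq:F}
 F(K,w)=\|S(I-KA)^*w\|^2+\sigma^2\|K^*w\|^2
 =\ip{\Sigma_*w,w}+\|\Gamma^{1/2}(K-K_*)^*w\|^2 .
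\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $\tilde x-x=(I-KA)(x_0-x)+\sigma K\dot W$. Expanding
gives $F=\ip{\Sigma w,w}-2\ip{A\Sigma w,K^*w}+\ip{\Gamma K^*w,K^*w}$. Complete the
square, using $\Gamma K_*^*=A\Sigma$ and $\Sigma-K_*A\Sigma=\Sigma_*$.
\end{proof}

When $x$ is Gaussian, the optimal Tikhonov estimator is $\E[x\mid y]$, so no
estimator has error below $R_*$.

\subsection{Learning rules}

Let $x_1,\dots,x_m$ be independent copies of $x$, independent of $(x,y)$. The
\emph{learned estimator} is $\hat x=\hat\mu+\hat K(y-A\hat\mu)$, where
\[
 \hat\mu=\frac1m\sum_{j}x_j,\qquad
 \hat\Sigma=\frac1{m-1}\sum_j(x_j-\hat\mu)\otimes(x_j-\hat\mu),\qquad
 \hat K=\hat\Sigma A^*(A\hat\Sigma A^*+\sigma^2I)^{-1}.
\]
Up to the normalization by $m-1$, this is the unsupervised estimator of
\cite{ADLRS}. Our lower bounds apply to a much larger class.

\begin{definition}[Learning rule]
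A learning rule is a measurable, possibly randomized map
$(x_1,\dots,x_m,y)\mapsto\tilde x\in\X$. It may depend on $A$, on $\sigma$ and on the
class of signal laws under consideration.
\end{definition}

A rule need not be linear in $y$. It can simulate measurements $y_j$ of the training
signals, so supervised training is included.

\subsection{Examples}\label{sec:examples}
\begin{itemize}[leftmargin=6mm]
\item \emph{Ill-posed problems.} We call $A$ ill-posed if
$\inf_{\|b\|=1}\|Ab\|=0$. This covers compact operators on an infinite-dimensional
space, as in deblurring and tomography, and operators with a null space, as in
inpainting.
\item \emph{Ensemble Kalman update.} The $x_j$ form the forecast ensemble, $\hat K$
is the ensemble gain, $\hat x$ is the analysis mean, and $\Sigma_*$ is the analysis
covariance of the exact Kalman update.
\item \emph{Ridge regression.} Let $x=(X,Y)$ consist of a covariate and a real
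response, and let $Ax=X$, $\sigma^2=\lambda$ and $w=(0,1)$. Then
$\hat\beta=\hat K^*w$ is the ridge coefficient, and $\E\ip{\hat x-x,w}^2$ is its
expected prediction error plus $\lambda\E\|\hat\beta\|^2$.
\end{itemize}

\section{The minimax error ratio}

\subsection{Upper bound for the learned estimator}

We bound the whole error covariance, so the result applies to each linear functional
of the signal, and in particular to all the examples above. Taking traces gives the
mean squared error.

\begin{theorem}[Error of the learned estimator]\label{thm:upper}
Let $x$ be Gaussian, let $k\ge\cN$ be real, let $m\ge2$, and let
$\Sigma_m=\E[(\hat x-x)\otimes(\hat x-x)]$, where the expectation includes the
training signals.
\begin{itemize}[leftmargin=8mm]
\item[\rm(a)] If $\eta:=\frac{k+7}{m-1}<1$, then
$\Sigma_m\preceq\Sigma_*+\frac{\eta}{(1-\eta)^4}\,\cB$.
\item[\rm(b)] If $k\ge2$ and $m\ge5k+162$, then
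$\Sigma_m\preceq\Lambda(m,k)\,\Sigma_*$.
\end{itemize}
\end{theorem}

The proof has three steps.
\begin{itemize}[leftmargin=.62in]
\item[Step 1:] Diagonalize the expected excess error in the eigenbasis of $H$.
\item[Step 2:] Compare the quadratic form that appears with a $\chi^2$ variable.
\item[Step 3:] Bound each coordinate and add the error of the mean.
\end{itemize}

Put $n=m-1$. Let $(e_j)$ be an orthonormal basis of $\X$ with $He_j=h_je_j$, and set
\[
 t_j=\frac{h_j}{1+h_j},\qquad s_j=1-t_j .
\]
Let $(z_j)$ be independent standard Gaussian vectors in $\R^n$, and define the
$n\times n$ matrices
\begin{equation}\label{eq:GM}
 G=I+\frac1n\sum_jh_jz_jz_j^\top,\qquad
 M=\frac1{n^2}\sum_jh_j(1+h_j)\,G^{-1}z_jz_j^\top G^{-1}.
\end{equation}
The series converge almost surely because $\sum_jh_j<\infty$. Let $G_i$ and $M_i$ be
the same matrices for the family with index $i$ removed. They are independent of
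$z_i$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
 G^{-1}z_i=\frac{s_i}{u_i}\,G_i^{-1}z_i,\qquad\text{where}\quad
 q_i=\frac{z_i^\top G_i^{-1}z_i}{n},\quad u_i=s_i+t_iq_i .
\end{equation}

Step 1 is the next lemma.

\begin{lemma}[Diagonalization]\label{lem:diag}
Let $x$ be Gaussian, $w\in\X$ and $w_i=\ip{w,Se_i}$. Then
\[
 \E\|\Gamma^{1/2}(\hat K-K_*)^*w\|^2\le\sum_is_i^2w_i^2\,\psi_i,\qquad
 \psi_i=\E\,\frac{t_i(q_i-1)^2+z_i^\top M_iz_i}{u_i^2}.
\]
\end{lemma}
\begin{proof}
By Cochran's theorem we may take $\hat\Sigma=\Xi\,\Xi^*/n$, where
$\Xi:\R^n\to\X$ is given by $\Xi v=\sum_j(z_j^\top v)Se_j$. The vectors
$f_j=\sigma^{-1}ASe_j$ are orthogonal, with $\|f_j\|^2=h_j$ and
$\Gamma f_j=\sigma^2(1+h_j)f_j$. Hence $G=I+(n\sigma^2)^{-1}\Xi^*A^*A\,\Xi$ and
$\hat K=(n\sigma^2)^{-1}\Xi\,G^{-1}\Xi^*A^*$. Writing
$g_{ji}=z_j^\top G^{-1}z_i/n$, we obtain
\[
 \sigma\hat K^*w=\sum_j\Big(\sum_iw_ig_{ji}\Big)f_j,\qquad
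 \sigma K_*^*w=\sum_js_jw_jf_j ,
\]
and therefore
\[
 \|\Gamma^{1/2}(\hat K-K_*)^*w\|^2
 =\sum_jh_j(1+h_j)\Big(\sum_iw_i(g_{ji}-s_j\mathbf 1_{i=j})\Big)^2 .
\]
Fix $j$. The terms of the inner sum are square integrable because $G\succeq I$. They
are also orthogonal. Indeed, of two distinct indices one, say $i$, differs from $j$,
and the map $z_i\mapsto-z_i$ changes the sign of term $i$ only. By Fatou's lemma the
expectation is at most
$\sum_iw_i^2\,\E\sum_jh_j(1+h_j)(g_{ji}-s_j\mathbf 1_{i=j})^2$.

Now fix $i$. By \eqref{eq:SM}, the terms with $j\ne i$ add up to
$s_i^2u_i^{-2}z_i^\top M_iz_i$. For $j=i$, use $h_i(1+h_i)=t_i/s_i^2$ and
$g_{ii}-s_i=s_i^2(q_i-1)/u_i$.
\end{proof}

For Step 2, suppose for a moment that $k$ of the $h_j$ are infinite and the others
vanish. Then $G^{-1}$ is a projection, and $z^\top G^{-1}z$ has law $\chi^2_{n-k}$
for an independent standard Gaussian vector $z$. The key lemma says that this is the
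worst case among all spectra with $\sum_jt_j\le k$. Recall that a function on
$(0,\infty)$ is \emph{completely monotone} if it is a positive mixture of the
functions $q\mapsto e^{-\theta nq/2}$, $\theta\ge0$. Examples are $1$, $q^{-2}$ and
$(s_j+t_jq)^{-1}$.

\begin{lemma}[$\chi^2$ comparison]\label{lem:chi}
Let $(h_j)$ be any nonnegative family with $\sum_jt_j\le k<n$, and let $G$ be as in
\eqref{eq:GM}. Let $z\sim N(0,I_n)$ be independent of $(z_j)$, and put
$q=z^\top G^{-1}z/n$ and
\[
 \Delta_G(\theta)=\E[e^{-\theta nq/2}\mid G]=\det(I+\theta G^{-1})^{-1/2},
 \qquad\theta\ge0 .
\]
Then $\E\Delta_G(\theta)^2\le(1+\theta)^{-(n-k)}$. Consequently, for every completely
monotone $\varphi$,
\begin{equation}\label{eq:cm}
 \big\|\E[\varphi(q)\mid G]\big\|_{L^2}\le\E\varphi(\chi^2_{n-k}/n).
\end{equation}
\end{lemma}
\begin{proof}
We add the rank-one terms one at a time. Let $G'\succeq I$ be independent of $z_j$,
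let $G''=G'+h_jz_jz_j^\top/n$, and let $q'=z_j^\top G'^{-1}z_j/n$. The matrix
determinant lemma and $G'+\theta I\preceq(1+\theta)G'$ give
\begin{equation}\label{eq:step}
 \frac{\Delta_{G''}(\theta)^2}{\Delta_{G'}(\theta)^2}
 =\frac{1+h_jq'}{1+h_jz_j^\top(G'+\theta I)^{-1}z_j/n}
 \le\frac{1+h_jq'}{1+h_jq'/(1+\theta)}\le1+\theta .
\end{equation}
The third expression is increasing and concave in $q'$, and $\E[q'\mid G']\le1$. By
Jensen's inequality, its conditional mean is at most
\[
 \frac{1+h_j}{1+h_j/(1+\theta)}=\Big(s_j+\frac{t_j}{1+\theta}\Big)^{-1}
 \le(1+\theta)^{t_j},
\]
where the last step is the weighted AM--GM inequality. Start from
$\Delta_I(\theta)^2=(1+\theta)^{-n}$, iterate, and pass to the limit by Fatou's lemma.
Minkowski's integral inequality then gives \eqref{eq:cm}.
\end{proof}

The bound \eqref{eq:cm} holds in $L^2$ and not only in mean. This lets us separate
correlated factors by Cauchy--Schwarz without losing a constant, and it leads to the
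following estimates. Their proof is in Appendix \ref{sec:app}.

\begin{lemma}[Moment estimates]\label{lem:mom}
In the setting of Lemma {\rm\ref{lem:chi}}, suppose that $\eta=(k+7)/n<1$. Put
$\omega=(1-\eta)^{-2}$ and $a=n-k-1$. Then
\begin{itemize}[leftmargin=8mm]
\item[\rm(a)] $\E[z^\top Mz]\le a^{-1}\sum_jt_j$ and
$\E[q^{-2}z^\top Mz]\le\omega a^{-1}\sum_jt_j$;
\item[\rm(b)] $\E(q-1)^2$ and $\E(q^{-1}-1)^2$ are both at most
$\omega(2/n+\eta^2)$.
\end{itemize}
\end{lemma}

Step 3 combines these lemmas.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In both parts $\eta<1$. By convexity, $u_i^{-2}\le s_i+t_iq_i^{-2}$. Apply Lemma
\ref{lem:mom} to the family without index $i$, for which
$\sum_{j\ne i}t_j\le k-t_i$. This gives
\begin{equation}\label{eq:psi}
 \psi_i\le t_i\,\omega\Big(\frac2n+\eta^2\Big)+\frac{k-t_i}{a}\big(1+t_i(\omega-1)\big).
\end{equation}
Note that $\ip{\Sigma_*w,w}=\sum_is_iw_i^2$ and $\ip{\cB w,w}=\sum_is_i^2w_i^2$. Since
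$\hat\mu\sim N(\mu,\Sigma/m)$ is independent of $\hat K$, Lemma \ref{lem:risk} yields
\begin{equation}\label{eq:total}
 \ip{\Sigma_mw,w}=\E F(\hat K,w)+\tfrac1m\E\|S(I-\hat KA)^*w\|^2 .
\end{equation}

\textbf{Part (a).} Using $a\ge n(1-\eta)$ and $k+2=n\eta-5$ in \eqref{eq:psi}, we get
\[
 \psi_i\le\omega\Big(\frac ka+\frac2n+\eta^2\Big)
 \le\bar\psi:=\frac{\eta+\eta^2(1-\eta)-5/n}{(1-\eta)^3}\le\frac1{(1-\eta)^3}.
\]
By \eqref{eq:F} and Lemma \ref{lem:diag},
$\E F(\hat K,w)\le\ip{\Sigma_*w,w}+\bar\psi\ip{\cB w,w}$. Since
$A\Sigma A^*\preceq\Gamma$, we also have
\[
 \|S(I-\hat KA)^*w\|^2\le2\ip{\cB w,w}+2\|\Gamma^{1/2}(\hat K-K_*)^*w\|^2 .
\]
So \eqref{eq:total} exceeds $\ip{\Sigma_*w,w}$ by at most $\ip{\cB w,w}$ times
\[
 \bar\psi+\frac2n(1+\bar\psi)\le\bar\psi+\frac{4}{n(1-\eta)^3}
 \le\frac{\eta(1+\eta)}{(1-\eta)^3}\le\frac{\eta}{(1-\eta)^4}.
\]

\textbf{Part (b).} Using $a\le n$ and $n\eta^2=(k+7)\eta$ in \eqref{eq:psi}, we get
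\begin{equation}\label{eq:bracket}
 a\psi_i\le k+t_i\big[\omega\big(k+2+(k+7)\eta\big)-k-1\big].
\end{equation}
Since $k\ge2$,
\[
 n\ge5k+161\ge5k+49+\frac{112}{k-1}=\frac{(k+7)(5k+9)}{k-1}.
\]
Thus $(5k+9)\eta\le k-1$, which is equivalent to
$k+2+(k+7)\eta\le(2k+1)(1-2\eta)$. As $\omega(1-2\eta)\le1$, the bracket in
\eqref{eq:bracket} is at most $k$. Hence $s_i\psi_i\le(1-t_i)(1+t_i)k/a\le k/a$, and
\[
 \E F(\hat K,w)\le(1+k/a)\ip{\Sigma_*w,w}.
\]
By \eqref{eq:F}, the last term of \eqref{eq:total} is at most $\E F(\hat K,w)/m$.
Finally, $(1+1/m)(1+k/a)=\Lambda(m,k)$.
\end{proof}

\subsection{Matching lower bound for every ill-posed operator}

Fix $A$ and $\sigma$. Let $\mathcal P_k$ be the set of Gaussian laws with
$\Sigma\ne0$ and $\cN\le k$, and define
\[
 \cR(m,k)=\inf_{\tilde x}\ \sup_{\mathcal P_k}\ \frac{\E\|\tilde x-x\|^2}{R_*},
\]
where the infimum runs over all learning rules.

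\begin{theorem}[Exact minimax ratio]\label{thm:exact}
Let $k\ge2$ be an integer, let $A$ be ill-posed with rank at least $k$, and let
$\sigma>0$. Then $\cR(m,k)=\infty$ for $m\le k+2$, and $\cR(m,k)\ge\Lambda(m,k)$ for
$m\ge k+3$. Moreover, $\cR(m,k)<\infty$ for $m\ge k+9$, and
\[
 \cR(m,k)=\Lambda(m,k)\qquad\text{for all }m\ge5k+162 .
\]
In this last range the learned estimator attains the infimum.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and $B\le R_*$. For the lower
bounds we place Stein's regression problem inside \eqref{eq:model}, with the response
in a direction that $A$ barely sees.

Choose $b_1,\dots,b_k\in\X$ such that the $Ab_i$ are orthonormal. Let $\rho\ge1$, and
let $b_0$ be a unit vector for which $\iota=\|Ab_0\|$ is small, depending on $\rho$.
For $\theta\in[-\rho,\rho]^{k+1}$, let $P_\theta$ be the law of
\[
 x=\rho^2\sum_{i=1}^kg_ib_i+\rho\,\ell\,b_0,\qquad
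 \ell=\theta^\top\bar g+\xi,\qquad \bar g=(1,g),\qquad (g,\xi)\sim N(0,I_{k+1}).
\]
As $\iota\to0$, the covariance of $Ax$ converges in trace norm, uniformly in
$\theta$, to $\rho^4$ times a projection of rank $k$. Hence
$\cN\to k\rho^4/(\rho^4+\sigma^2)<k$. We take $\iota$ so small that, for all
$\theta$,
\[
 P_\theta\in\mathcal P_k,\qquad \rho\iota\|\ell\|_{L^2}\le1,\qquad
 \gamma:=\rho^2\iota^2/\sigma^2\le1/\rho .
\]

We first bound $R_*$. The statistics $\hat g_i=\rho^{-2}\ip{y,Ab_i}$ satisfy
$\rho^2\|\hat g-g\|_{L^2}\le1+\sigma\sqrt k$. Substituting $(\hat g,0)$ for $(g,\xi)$
in the formula for $x$ gives an estimator, whose error shows that
\begin{equation}\label{eq:Rstar}
 \sqrt{R_*}\le\rho+C_0,\qquad
 C_0=\Big[\Big(\sum_{i=1}^k\|b_i\|^2\Big)^{1/2}+\sqrt k\Big](1+\sigma\sqrt k).
\end{equation}

Next, give the coordinates of $\theta$ independent priors with density
$\rho^{-1}\cos^2(\pi\theta_i/2\rho)$, whose Fisher information is $\pi^2/\rho^2$.
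Reveal $g$ and the latent training pairs $(g^{(j)},\ell^{(j)})$ to the learner. Any
rule $\tilde x$ yields the estimate
$\tilde\ell=\rho^{-1}\ip{\tilde x-\rho^2\sum_ig_ib_i,\,b_0}$, and
$\|\tilde x-x\|^2\ge\rho^2(\tilde\ell-\ell)^2$.

Condition on $g$ and all $g^{(j)}$. The observations then form a Gaussian shift model
in the parameter $(\theta,\xi)$, and the target is $\ell=v^\top(\theta,\xi)$ with
$v=(\bar g,1)$. With $\Psi=\sum_j\bar g^{(j)}\bar g^{(j)\top}$, the Fisher information
matrices of the prior and the data add up to
\[
 \mathcal I=\mathrm{diag}(\Psi+\pi^2\rho^{-2}I,\ 1)+\gamma vv^\top .
\]
The van Trees inequality \cite{GL} states that the Bayes mean squared error is at
least $v^\top\mathcal I^{-1}v$. Here
\[
 v^\top\mathcal I^{-1}v=(V_\rho^{-1}+\gamma)^{-1},\qquad
 V_\rho=1+\bar g^\top(\Psi+\pi^2\rho^{-2}I)^{-1}\bar g .
\]
With \eqref{eq:Rstar} this gives
$\cR(m,k)\ge\rho^2(\rho+C_0)^{-2}\,\E(V_\rho^{-1}+\rho^{-1})^{-1}$. By monotone
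convergence, $\cR(m,k)\ge\E V_\infty$, where $V_\infty=\lim_{\rho\to\infty}V_\rho$.

If $m\le k$, then almost surely $\bar g$ lies outside the range of $\Psi$, and
$V_\infty=\infty$. Otherwise $V_\infty=1+1/m+\zeta^\top W^{-1}\zeta$, where
$\zeta=g-m^{-1}\sum_jg^{(j)}\sim N(0,(1+1/m)I_k)$ and $W$ is an independent Wishart
matrix with $m-1$ degrees of freedom. The mean of $\tr W^{-1}$ is $k/(m-k-2)$ for
$m\ge k+3$ and is infinite otherwise. So $\E V_\infty$ equals $\Lambda(m,k)$ or
$\infty$, respectively.
\end{proof}

\begin{corollary}[Sample complexity]
Under the assumptions of Theorem {\rm\ref{thm:exact}}, let
$0<\epsilon\le\frac{k+1}{4k+160}$. This includes all $\epsilon\le1/56$. The smallest
$m$ with $\cR(m,k)\le1+\epsilon$ satisfies
\[
 (k+1)(1+1/\epsilon)\le m<(k+1)(1+1/\epsilon)+2 .
\]
\end{corollary}
\begin{proof}
If $m\ge k+2+(k+1)/\epsilon$, then $m\ge5k+162$, and $\Lambda(m,k)\le1+\epsilon$ by
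\eqref{eq:Lambda}. Conversely, $\cR(m,k)\le1+\epsilon$ forces $m\ge k+3$ and
$\epsilon(m-k-2)\ge k+1-2/m$. In particular $m\epsilon\ge2$, so
$m-k-2\ge(k+1)/\epsilon-1$.
\end{proof}

\section{The excess error in the small noise limit}

Theorem \ref{thm:exact} concerns the worst signal law. For a given law, Theorem
\ref{thm:upper}(a) bounds the excess error by about $\cN B/m$, which can be much
smaller than $\cN R_*/m$. We now show that this finer bound is sharp too.

\subsection{A local lower bound}

Fix a trace-class covariance $\Sigma_0$ and $0<\delta\le1/2$. Let $\mathcal U_\delta$
be the set of Gaussian laws with
$(1-\delta)\Sigma_0\preceq\Sigma\preceq(1+\delta)\Sigma_0$, and define
\[
 \cE_\delta(m,\sigma)=\inf_{\tilde x}\ \sup_{\mathcal U_\delta}\
 \big(\E\|\tilde x-x\|^2-R_*(\Sigma)\big).
\]
The rules in this infimum may use $\Sigma_0$. In this subsection and the next,
$S,H,T,\cB,\cN,B,R_*$ refer to $\Sigma_0$ unless an argument is shown.

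\begin{theorem}[Local lower bound]\label{thm:local}
Let $\cN_r$ and $B_r$ be the sums of the $r$ largest eigenvalues of $T$ and of $\cB$.
For all $A,\sigma,\Sigma_0,\delta$ and all integers $m,r\ge1$,
\[
 \cE_\delta(m,\sigma)\ge\frac{\cN_rB_r}{(1+C\delta)\,m+Cr/\delta^2}.
\]
\end{theorem}

The proof, given in Appendix \ref{sec:app}, uses a parameter in which the optimal
estimator is exactly linear. The next lemma provides it.

\begin{lemma}[Perturbation of the covariance]\label{lem:pert}
Let $\Sigma=S(I+U)S$ with $U$ self-adjoint and $\|U\|\le\delta$. Put
\[
 J=\sigma^{-1}AS,\qquad L=S(I-T),\qquad \Theta=U(I+TU)^{-1},\qquad
 v=\sigma^{-1}(I+H)^{-1}J^*y .
\]
Then $K_*(\Sigma)y=Sv+L\Theta v$. Moreover, $\cN(\Sigma)\le(1+\delta)\cN$ and
$B(\Sigma)\le\frac{1+\delta}{(1-\delta)^2}B$.
\end{lemma}
\begin{proof}
We have $K_*(\Sigma)=\sigma^{-1}S(I+U)(I+H+HU)^{-1}J^*$. The first claim follows from
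$I+H+HU=(I+H)(I+TU)$ and $(I+U)(I+TU)^{-1}=I+(I-T)\Theta$. It implies
\[
 (I-K_*(\Sigma)A)S=L(I-\Theta T)=L(I+UT)^{-1}.
\]
Hence $B(\Sigma)=\|L(I+UT)^{-1}(I+U)^{1/2}\|_\HS^2$, and the bound follows from
$\|L\|_\HS^2=B$. The bound on $\cN(\Sigma)$ holds because $h\mapsto h/(1+h)$ is
increasing and concave, and vanishes at zero.
\end{proof}

Every covariance in $\mathcal U_\delta$ has this form, since
$|\ip{(\Sigma-\Sigma_0)w,w}|\le\delta\|Sw\|^2$ for all $w$.

\subsection{Convergence rates}

To obtain rates, we evaluate the spectral series to leading order under polynomial or
exponential decay, as in the small noise analysis of fixed regularizers in \cite{LL}.

\begin{assumption}[Spectral decay]\label{ass:decay}
The operators $\Sigma_0$ and $A^*A$ share an orthonormal eigenbasis, with eigenvalues
$(c_i)_{i\ge1}$ and $(a_i)_{i\ge1}$, and one of the following holds:
\begin{itemize}[leftmargin=12mm]
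\item[\rm(I)] $c_i\asymp i^{-\alpha}$ and $a_i\asymp i^{-\beta}$, with $\alpha>1$,
$\beta\ge0$;
\item[\rm(II)] $c_i\asymp i^{-\alpha}$ and $a_i\asymp e^{-\beta i}$, with $\alpha>1$,
$\beta>0$;
\item[\rm(III)] $c_i\asymp e^{-\alpha i}$ and $a_i\asymp i^{-\beta}$, with
$\alpha>0$, $\beta\ge0$.
\end{itemize}
\end{assumption}

Only the center $\Sigma_0$ is required to commute with $A^*A$. Let $f(i)$ be the
product of the two decay profiles, and for small $\sigma$ define $k_\sigma$ by
$f(k_\sigma)=\sigma^2$. The constants hidden in $\asymp$ and $\lesssim$ depend only on
those in Assumption \ref{ass:decay}.

\begin{theorem}[Rates in the small noise limit]\label{thm:rates}
Under Assumption {\rm\ref{ass:decay}}, there are $\sigma_0,C_1>0$ such that the
following orders hold for $\sigma\le\sigma_0$ and $m\ge C_1k_\sigma$.
\begin{center}
\begin{tabular}{cccc}
\toprule
Case & $\cN\asymp k_\sigma$ & $R_*$ & $\cE_{1/2}(m,\sigma)\asymp\cN B/m$\\
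\midrule
{\rm(I)} & $\sigma^{-2/(\alpha+\beta)}$ & $k_\sigma^{1-\alpha}$ & $k_\sigma^{2-\alpha}/m$\\
{\rm(II)} & $\log(1/\sigma)$ & $k_\sigma^{1-\alpha}$ & $k_\sigma^{2-\alpha}/m$\\
{\rm(III)} & $\log(1/\sigma)$ & $\sigma^2k_\sigma^{\beta+1}$ & $\sigma^2k_\sigma^{\beta+1}/m$\\
\bottomrule
\end{tabular}
\end{center}
If $\sigma\to0$ and $m/k_\sigma\to\infty$ with $\delta$ fixed, then every limit point
of $m\,\cE_\delta/(\cN B)$ lies in $[(1+C\delta)^{-1},1+C\delta]$. The learned
estimator achieves all the upper bounds.
\end{theorem}
\begin{proof}
Write $k=k_\sigma$. The eigenvalues of $T$ satisfy
$t_i\asymp\min\{1,f(i)/\sigma^2\}$ and $1-t_i\asymp\min\{1,\sigma^2/f(i)\}$. Those of
$\Sigma_*$ and $\cB$ are $c_i(1-t_i)$ and $c_i(1-t_i)^2$. Splitting the series at $k$
gives $\cN\asymp k+\sum_{i>k}f(i)/f(k)\asymp k$ and
\[
 R_*\asymp\sum_{i\le k}\frac{\sigma^2}{a_i}+\sum_{i>k}c_i,\qquad
 B\asymp\sum_{i\le k}\frac{\sigma^4}{a_i^2c_i}+\sum_{i>k}c_i .
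\]
In cases (I) and (II), the tail is $\asymp k^{1-\alpha}$ and the first sum in $R_*$
is $\lesssim k^{1-\alpha}$. So $B\asymp R_*\asymp k^{1-\alpha}$. In case (III), we
have $e^{-\alpha k}=\sigma^2k^\beta$, so $R_*\asymp\sigma^2k^{\beta+1}$. Both sums in
$B$ are dominated by their terms nearest to $k$, so $B\asymp\sigma^2k^\beta$.

In all cases, $\sum_{i>r}t_i=o(\cN)$ and $\sum_{i>r}c_i=o(B)$ as $r/k\to\infty$,
uniformly in small $\sigma$. Hence $\cN_rB_r/(\cN B)\to1$. The lower bounds follow
from Theorem \ref{thm:local}, with $r$ a large fixed multiple of $\lceil k\rceil$ for
the table and $r=\lceil\sqrt{mk}\rceil$ for the limit. The upper bounds follow from
Theorem \ref{thm:upper}(a) and Lemma \ref{lem:pert}, since $\cN\to\infty$ as
$\sigma\to0$.
\end{proof}

In cases (I) and (II), the relative excess error is of order $k_\sigma/m$. In case
(III) it is only $1/m$, because the variance dominates the bias. Also, choosing
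$\sigma$ with $C_1k_\sigma=m$ in case (I) or (II) gives an excess error of order
$m^{1-\alpha}$. For $\alpha<3/2$, no rule therefore satisfies a bound of order
$m^{-1/2}$ uniformly in the noise level.

\begin{remark}[Few training signals]\label{rem:few}
When $m$ is below the degrees of freedom, one can over-regularize by using
$\lambda\ge\sigma^2$ in place of $\sigma^2$ in $\hat K$. By Lemma {\rm\ref{lem:risk}},
the error at noise level $\sigma$ is at most the error at noise level $\sqrt\lambda$.
If $\cN+7\le(m-1)/2$ at that level, Theorem {\rm\ref{thm:upper}(a)} bounds it by nine
times the optimal error at that level. In cases {\rm(I)} and {\rm(II)}, for large
$m$, a suitable $\lambda$ thus gives an error
$\lesssim\min\{k_\sigma,m\}^{1-\alpha}$.
\end{remark}

\subsection{Non-Gaussian signals}

For a general signal law, $R_*$ is still the error of the best Tikhonov regularizer.
Let $\kappa_p\ge1$ be the smallest constant such that
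$\|\ip{x-\mu,w}\|_{L^p}\le\kappa_p\ip{\Sigma w,w}^{1/2}$ for all $w\in\X$. The next
result is proved in Appendix \ref{sec:app}.

\begin{theorem}[Signals with finitely many moments]\label{thm:moments}
Let $p\ge2$, $\tau\in(0,1)$ and $\gamma=p\,\kappa_{2p}^4\,\tau^{-2/p}$. If
$m\ge C\gamma(\cN+1)$, then with probability at least $1-\tau$,
\[
 \E\big[\|\hat x-x\|^2\mid x_1,\dots,x_m\big]-R_*\le C\gamma\,\frac{(\cN+1)B}{m}.
\]
\end{theorem}

The case $p=2$ needs only bounded kurtosis. For sub-Gaussian signals,
$\kappa_{2p}=O(\sqrt p)$, and $p=\log(e^2/\tau)$ gives $\gamma=O(\log^3(e^2/\tau))$.

\section{Limitations}

The exact ratio is proved for Gaussian signals, integers $k\ge2$ and $m\ge5k+162$. We
have not optimized the last condition. For $k+3\le m<5k+162$ we have the lower bound
$\Lambda(m,k)$, and a finite upper bound from $m=k+9$ on, but the two do not meet.

The local bounds match when a number of leading eigenvalues comparable to $m$, or
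smaller, carries most of the traces of $T$ and $\cB$. We do not determine the local
rate for flatter spectra. We also prove no lower bound matching Remark
\ref{rem:few}, where the choice of $\lambda$ uses the spectrum.

Finally, the forward operator and the noise level are known, and the training signals
are clean. For non-Gaussian signals the benchmark is the best quadratic regularizer,
which a nonlinear estimator may outperform.

\section{Conclusion}

The number of signals needed to learn the optimal Tikhonov regularizer is set by the
degrees of freedom of the inverse problem. For Gaussian signals, the worst-case cost
is exactly that of a linear regression with as many covariates as there are degrees
of freedom, and the sample mean and covariance are minimax among all learning rules.
For a given law with regularly decaying spectra, the excess error in the small noise
limit is the degrees of freedom times the squared bias, divided by the sample size.

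\appendix
\section{Technical proofs}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
\textbf{Part (a).} We show that, for every completely monotone $\varphi$,
\begin{equation}\label{eq:joint}
 \E[\varphi(q)\,z^\top Mz]\le\frac{\sum_jt_j}{a}\;\E\varphi(\chi^2_a/n).
\end{equation}
The claim then follows with $\varphi=1$ and $\varphi(q)=q^{-2}$, since
$n^2/[(a-2)(a-4)]\le\omega$. By linearity it suffices to take
$\varphi(q)=e^{-\theta nq/2}$. Integration over $z$ gives
\[
 \E[e^{-\theta nq/2}z^\top Mz\mid(z_j)]
 =\Delta_G(\theta)\tr[M(I+\theta G^{-1})^{-1}]\le\Delta_G(\theta)\tr M .
\]
By \eqref{eq:SM} and $G_j^{-2}\preceq G_j^{-1}$, we have
$\tr M\le n^{-1}\sum_jt_jq_j/u_j^2$. By \eqref{eq:step}, we have
$\Delta_G(\theta)\le(1+\theta)^{1/2}\Delta_{G_j}(\theta)$ for each $j$. Since
$u_j-1=t_j(q_j-1)$,
\[
 \frac{q_j}{u_j^2}=\frac1{u_j}+\frac{s_j(q_j-1)}{u_j^2}\le\frac1{u_j}+s_j(q_j-1),
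\]
and the last term has nonpositive mean given $G_j$. Therefore
\begin{equation}\label{eq:trM}
 \E[\Delta_G(\theta)\tr M]\le\frac{(1+\theta)^{1/2}}{n}\sum_jt_j\,
 \|\Delta_{G_j}(\theta)\|_{L^2}\,\big\|\E[u_j^{-1}\mid G_j]\big\|_{L^2}.
\end{equation}
Lemma \ref{lem:chi} bounds the first norm by $(1+\theta)^{-(n-k)/2}$. For the second,
apply \eqref{eq:cm} to $G_j$ with $k-t_j$ in place of $k$. Then apply Jensen's
inequality to the concave function $r\mapsto(s_j+t_j/r)^{-1}$, noting that
$\E[n/\chi^2_{n-k+t_j}]=n/(a-s_j)$. This gives
\[
 \big\|\E[u_j^{-1}\mid G_j]\big\|_{L^2}
 \le\frac{n}{ns_j+t_j(a-s_j)}=\frac{n}{a+s_j(k+1-t_j)}\le\frac na .
\]
So \eqref{eq:trM} is at most $(1+\theta)^{-a/2}a^{-1}\sum_jt_j$, which is
\eqref{eq:joint}.

\textbf{Part (b).} Let $\hat d=\tr(I-G^{-1})=\sum_jt_jq_j/u_j$ and $\chi=|z|^2/n$.
The concave function $q\mapsto q/(s_j+t_jq)$ lies below its tangent $t_j+s_jq$ at
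$q=1$. Also $q_j\le|z_j|^2/n$ and
$\E\chi^4=(1+\frac2n)(1+\frac4n)(1+\frac6n)\le(1+\frac3n)^4$. Hence
\[
 \|\hat d\|_{L^4}\le k(1+3/n)\le k+3 .
\]
Given $G$, the variable $q$ has mean $1-\hat d/n$ and variance at most $2/n$. This
proves the bound on $\E(q-1)^2$.

Put $b=n-k-4$ and $D=\chi/q\ge1$. The variable $D$ depends only on $G$ and $z/|z|$, so
it is independent of $\chi$. By \eqref{eq:cm},
$\|\E[q^{-2}\mid G]\|_{L^2}\le n^2/b^2$. Consequently,
\[
 \E D^2=\frac{\E q^{-2}}{\E\chi^{-2}}\le\frac{(n-2)(n-4)}{b^2}.
\]
Next, $D-1=z^\top(I-G^{-1})z/(nq)$. In an eigenbasis of $G$, the numerator increases
and $q^{-2}$ decreases in each squared coordinate of $z$. Increasing and decreasing
functions of independent variables are negatively correlated (Harris' inequality), so
\[
 \E[(D-1)^2\mid G]\le n^{-2}(\hat d^{\,2}+2\hat d)\,\E[q^{-2}\mid G].
\]
By Cauchy--Schwarz, $\E(D-1)^2\le\|\hat d+1\|_{L^4}^2/b^2\le(k+4)^2/b^2$. Finally,
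\[
 q^{-1}-1=D(\chi^{-1}-1)+(D-1),\quad \E(\chi^{-1}-1)=\frac2{n-2},\quad
 \E(\chi^{-1}-1)^2=\frac{2n+8}{(n-2)(n-4)} .
\]
Expanding the square and using $\E[D(D-1)]\le(n-2)(k+4)/b^2$, we obtain
\[
 \E(q^{-1}-1)^2\le\frac{2n+8+4(k+4)+(k+4)^2}{b^2}\le\frac{2n+(k+7)^2}{b^2}
 \le\omega\Big(\frac2n+\eta^2\Big).\qedhere
\]
\end{proof}

The proof of Theorem \ref{thm:local} needs a prior on an operator norm ball whose
Fisher information grows only linearly with the dimension. We equip symmetric
$d\times d$ matrices with the Hilbert--Schmidt inner product and an orthonormal basis
$(F_l)$.

\begin{lemma}[A prior on symmetric matrices]\label{lem:prior}
Let $\Omega$ have density $\pi\propto\det(I-\Omega^2)^b$ on $\{\|\Omega\|<1\}$, where
$b=\frac32(d+1)$. Then $\E\ip{\nabla\log\pi,F}^2\le6(d+1)\|F\|_\HS^2$ for every
symmetric $F$.
\end{lemma}
\begin{proof}
Let $R_\pm=(I\pm\Omega)^{-1}$, so that $\nabla\log\pi=b(R_+-R_-)$. Since $b\ge3$, the
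density and its gradient vanish on the boundary, and $\pi\|R_\pm\|^2$ is bounded. By
orthogonal invariance, $\E[R_+^2+R_-^2]=\varrho I$ for some $\varrho<\infty$.
Integration by parts gives
\[
 \E\ip{\nabla\log\pi,F}^2=b\sum_\pm\E\tr(R_\pm FR_\pm F)
 \le b\sum_\pm\E\tr(R_\pm^2F^2)=b\varrho\|F\|_\HS^2 .
\]
Summing over the basis, $b^2\,\E\|R_+-R_-\|_\HS^2\le b\varrho\,d(d+1)/2$. On the other
hand, $R_+^2+R_-^2\preceq2I+\frac32(R_+-R_-)^2$, because
$2+2u^2\le2(1-u^2)^2+6u^2$ for each eigenvalue $u$ of $\Omega$. Taking traces and
expectations gives $d\varrho\le2d+d\varrho/2$, so $\varrho\le4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We adapt the integration by parts behind the van Trees inequality \cite{GL} to a
target that depends on $y$. We use the notation of Lemma \ref{lem:pert}.

\emph{The family.} Let $\V$ be spanned by $r$ leading eigenvectors of $T$ and $r$
leading eigenvectors of $L^*L$. Let $d=\dim\V\le2r$, and let $P$ be the orthogonal
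projection onto $\V$. Put $T_\V=PTP$ and $\cB_\V=PL^*LP$. Since $LL^*=\cB$, we have
$\tr T_\V\ge\cN_r$ and $\tr\cB_\V\ge B_r$. We identify symmetric matrices on $\V$ with
operators that vanish on $\V^\perp$. The identity
$\sum_lF_lT_\V F_l=\frac12[(\tr T_\V)P+T_\V]$ gives
\begin{equation}\label{eq:Phi}
 \Phi:=\sum_l\|LF_lT_\V^{1/2}\|_\HS^2
 =\tfrac12\big[\tr\cB_\V\,\tr T_\V+\tr(\cB_\V T_\V)\big]\ge\tfrac12\cN_rB_r .
\end{equation}
We may assume $\Phi>0$. Let $\Theta=\delta\Omega/2$ with $\Omega$ as in Lemma
\ref{lem:prior}, and let $U=\Theta(I-T_\V\Theta)^{-1}$. Then $U$ is symmetric on $\V$,
$\|U\|\le\delta$ and $U(I+TU)^{-1}=\Theta$. Given $\Theta$, let the signals have law
$N(0,S(I+U)S)\in\mathcal U_\delta$. By Lemma \ref{lem:pert}, the conditional mean of
$x$ is $Sv+L\Theta v$. The excess error of a rule, averaged over $\Theta$, is
therefore
\[
 \mathcal D=\E\|\tilde x-Sv-L\Theta v\|^2,
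\]
which we may assume finite.

\emph{The scores.} Each training signal is the sum of $S\zeta_j$, where
$\zeta_j\sim N(0,P+U)$, and an independent part whose law does not depend on
$\Theta$. Reveal both parts. The gradient in $\Theta$ of the joint log density is
$Z=Z_\pi+Z_x+Z_y$, with contributions from the prior, the training data and $y$.

By Lemma \ref{lem:prior}, $\E\ip{Z_\pi,F}^2\le24(d+1)\delta^{-2}\|F\|_\HS^2$. The
derivative of $U$ in the direction $F$ is
$\dot U=(I-\Theta T_\V)^{-1}F(I-T_\V\Theta)^{-1}$, so
\[
 \E[\ip{Z_x,F}^2\mid\Theta]=\frac m2\|(I+U)^{-1/2}\dot U(I+U)^{-1/2}\|_\HS^2
 \le(1+C\delta)\frac m2\|F\|_\HS^2 .
\]
The covariance of $y/\sigma$ is the finite-rank perturbation $I+JJ^*+JUJ^*$ of its
value at $\Theta=0$. By the Woodbury identity, the likelihood ratio of $y$ is
proportional to $\exp(\frac12\ip{\Theta v,v})$. Thus
$Z_y=\frac12(\bar v\otimes\bar v-T_\Theta)$, where $\bar v=Pv$ is conditionally
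centered Gaussian with covariance
\begin{equation}\label{eq:TTheta}
 T_\Theta=T_\V+T_\V UT_\V,\qquad
 (1-\delta)T_\V\preceq T_\Theta\preceq(1+\delta)T_\V .
\end{equation}

\emph{The information inequality.} Both $\tilde x$ and $v$ are functions of the
observations, and the prior density vanishes on the boundary. Integrating by parts in
each direction $F_l$ gives
\[
 \E\ip{\tilde x-Sv-L\Theta v,\ LZv}=\sum_l\E\|LF_lv\|^2\ge(1-\delta)\Phi .
\]
Hence $\mathcal D\ge(1-\delta)^2\Phi^2/\E\|LZv\|^2$, and it remains to bound the
denominator.

Suppose $Z'$ is conditionally independent of $v$ given $\Theta$ and satisfies
$\E\ip{Z',F}^2\le\mathcal I\|F\|_\HS^2$ for all $F$. Then \eqref{eq:TTheta} gives
\[
 \E\|LZ'v\|^2\le(1+\delta)\E\|LZ'T_\V^{1/2}\|_\HS^2\le(1+\delta)\,\mathcal I\,\Phi .
\]
This applies to $Z_\pi$ and $Z_x$. For $Z_y$, H\"older's inequality and the Gaussian
sixth moment give, conditionally on $\Theta$,
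$\E[\|L\bar v\|^2\|\bar v\|^4]\le15\,\E\|L\bar v\|^2(\E\|\bar v\|^2)^2$. Since
$T_\V\preceq P$, it follows that
\[
 \E\|LZ_yv\|^2\le C\tr(\cB_\V T_\V)\big[(\tr T_\V)^2+1\big]\le Cd\,\Phi .
\]
Finally, $Z_x$ has mean zero given $(\Theta,y)$, so $LZ_xv$ is orthogonal to the other
two terms. Altogether,
$\E\|LZv\|^2\le\Phi\,[(1+C\delta)m/2+Cd/\delta^2]$, and \eqref{eq:Phi} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Let $m'=\lfloor m/2\rfloor$, $x_j'=(x_{2j}-x_{2j-1})/\sqrt2$ and
$\Sigma'=\frac1{m'}\sum_{j\le m'}x_j'\otimes x_j'$. The $x_j'$ are independent and
centered, with covariance $\Sigma$ and moment constants at most $\sqrt2\kappa_p$. We
have $\hat\Sigma\succeq\frac{m'}{m-1}\Sigma'\succeq\frac12\Sigma'$. Moreover,
$\hat\Sigma$ is the average of $\Sigma'$ over all permutations of the sample. Put
$\hat\Gamma=A\hat\Sigma A^*+\sigma^2I$.

\emph{A lower bound on $\hat\Gamma$.} We use truncation, in the spirit of \cite{KM}.
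For $g\in\Y$ with $\ip{\Gamma g,g}=1$, let $\xi_j=\ip{g,Ax_j'}$. Then $\E\xi_j^2\le1$
and $\E\xi_j^4\le4\kappa_4^4$. The function $\phi(\xi)=\min\{\xi^2,4\kappa_4^4\}$ is
$4\kappa_4^2$-Lipschitz, and $\phi(\xi)\ge\xi^2-\xi^4/(16\kappa_4^4)$. So
$\E\phi(\xi_j)\ge\E\xi_j^2-1/4$. Define
\[
 Z_0=\sup_g\frac1{m'}\sum_j\big[\E\phi(\xi_j)-\phi(\xi_j)\big].
\]
Since $\E\|\Gamma^{-1/2}Ax_j'\|^2=\cN$, symmetrization and contraction give
$\E Z_0\le8\kappa_4^2\sqrt{\cN/m'}\le1/8$. The summands are centered, are at most one,
and have variance at most $4\kappa_4^4$. Bousquet's inequality
\cite[Theorem 12.5]{BLM} therefore gives
\[
 \mathbb P(Z_0\ge\E Z_0+u)\le
 \exp\Big(-\frac{m'u^2}{2(4\kappa_4^4+2\E Z_0+u/3)}\Big).
\]
For $u=1/8$ this is at most
$\exp(-cm/\kappa_4^4)\le\exp(-p\tau^{-2/p})\le\tau/4$. On the event $Z_0\le1/4$ we
have $A\Sigma'A^*+\sigma^2I\succeq\Gamma/2$, and hence $\hat\Gamma\succeq\Gamma/4$.

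\emph{Fluctuations.} Define
\[
 Z_1=\|(I-K_*A)(\hat\Sigma-\Sigma)A^*\Gamma^{-1/2}\|_\HS,
\]
\[
 Z_2=\|(I-K_*A)(\hat\mu-\mu)\|,\qquad Z_3=\|\Gamma^{-1/2}A(\hat\mu-\mu)\| .
\]
For $N$ independent copies $\zeta_j$ of a Hilbert space valued variable $\zeta$,
symmetrization and the Khintchine--Kahane inequality give
$\|N^{-1}\sum_j\zeta_j-\E\zeta\|_{L^p}\le2\sqrt{p/N}\,\|\zeta\|_{L^p}$. For a bounded
operator $O$, Minkowski's inequality gives
$\|O(x-\mu)\|_{L^{2p}}^2\le\kappa_{2p}^2\tr(O\Sigma O^*)$, and the same holds for
$x_j'$ with an extra factor two. By convexity, replacing $\hat\Sigma$ by $\Sigma'$ can
only increase $\|Z_1\|_{L^p}$. These facts and H\"older's inequality yield
\[
 \|Z_1\|_{L^p}^2\le\frac{Cp\kappa_{2p}^4\cN B}{m},\qquad
 \|Z_2\|_{L^p}^2\le\frac{Cp\kappa_{2p}^2B}{m},\qquad
 \|Z_3\|_{L^p}^2\le\frac{Cp\kappa_{2p}^2\cN}{m}.
\]
By Markov's inequality, with probability at least $1-3\tau/4$ we have
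$Z_1^2\le C\gamma\cN B/m$, $Z_2^2\le C\gamma B/m$ and $Z_3\le1$.

\emph{Conclusion.} A direct computation gives
$\hat K-K_*=(I-K_*A)(\hat\Sigma-\Sigma)A^*\hat\Gamma^{-1}$. On the event
$\hat\Gamma\succeq\Gamma/4$, it follows that
$\|(\hat K-K_*)\Gamma^{1/2}\|_\HS\le4Z_1$. Summing Lemma \ref{lem:risk} over an
orthonormal basis, the excess error equals
\[
 \|(\hat K-K_*)\Gamma^{1/2}\|_\HS^2+\|(I-\hat KA)(\hat\mu-\mu)\|^2
 \le16Z_1^2+(Z_2+4Z_1Z_3)^2\le C\gamma\frac{(\cN+1)B}{m}.\qedhere
\]
\end{proof}

\end{document}
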